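# Convexity of Optimal Actions, Their Number, and the Beliefs That Test Them

Claude

*Autonomous unpublished manuscript*

Chen (2026) derives quasi-concavity of a decision problem from convexity of its set of optimal actions at every belief. We ask at which beliefs a hypothesis of this kind has to be checked. Throughout, states are finite in number, the action set is compact, and payoffs are continuous. Neither concavity nor differentiability is assumed.

We obtain two answers. First, let actions lie in $\mathbb R^d$. Convexity of the optimal set at beliefs supported on at most $d+1$ states implies convexity at all beliefs. Having at most $k$ optimal actions at beliefs supported on at most $k(d+1)$ states implies the same at all beliefs. If the action set has nonempty interior, not one of these beliefs can be omitted. Second, let actions form a closed connected smooth $d$-manifold. The exact number of states for the second property is again $k(d+1)$, with two exceptions that need one more state: the circle, for every $k$, and spheres, for $k=1$.

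Both answers come from splitting a belief into beliefs of small support without changing the decision. For real actions, it follows that quasi-concavity can be read off the optimal actions at two-state beliefs, provided the actions that are uniquely optimal at some belief are dense.

## 1. Basic Setting

Let $\Theta=\{\theta_0,\ldots,\theta_n\}$ be the states and $\Delta$ the simplex of beliefs. Write $\Delta_N$ for the beliefs whose support has at most $N$ states. In a decision problem $\{A,u\}$, the action set $A$ is a nonempty compact metric space and each $u(\cdot,\theta)$ is continuous. Put

$$u(a,p):=\sum_i p_i\,u(a,\theta_i),\qquad V(p):=\max_{a\in A}u(a,p),\qquad A^*(p):=\operatorname*{arg\,max}_{a\in A}u(a,p).$$

The letters $d$ and $k$ denote positive integers.

**Definition 1.** Given $A$ and $\Theta$, a set $T\subseteq\Delta$ *tests* a property if the following holds for every continuous $u$: whenever $A^*(q)$ has the property for all $q\in T$, so does $A^*(p)$ for all $p\in\Delta$.

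**Definition 2.** A belief $p$ *splits into* $\Delta_N$ if it is a finite convex combination $\sum_j\lambda_jq^j$, with positive weights, of beliefs $q^j\in\Delta_N$ that have a common optimal action.

Evaluating $u(a,p)=\sum_j\lambda_ju(a,q^j)$ at the common action, and then at an arbitrary action, gives

$$V(p)=\sum_j\lambda_jV(q^j),\qquad A^*(p)=\bigcap_jA^*(q^j).\tag{1}$$

Splitting can fail even when $A\subset\mathbb R$. Suppose that the decision maker either guesses the state, earning $1$ if right and $0$ otherwise, or takes a safe payoff of $1/(n+1)$. The safe action is optimal only at the uniform belief. By (1), that belief does not split into beliefs of smaller support.

## 2. Splitting a Belief without Changing the Decision

Consider the following condition:

$$\forall q\in\Delta_N,\quad A^*(q)\text{ has at most }k\text{ connected components, and each is contractible.}\tag{2}$$

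It holds with $k=1$ if these optimal sets are convex. It also holds if they have at most $k$ elements.

**Proposition 1.** *Let $A\subset\mathbb R^d$ and $N=k(d+1)$. If (2) holds, then every belief splits into $\Delta_N$.*

To prove this, we join the components of an optimal set by randomizing. For a compact metric space $X$, let $L_k(X)$ be the space of lotteries on $X$ with at most $k$ atoms, in the weak topology. These are the barycenter spaces studied by Kallel and Karoui (2011). We need two standard properties.

**Lemma 1.** *(i) If $X$ is a compact polyhedron of dimension $d$, then $L_k(X)$ is homeomorphic to a compact polyhedron of dimension at most $k(d+1)-1$. (ii) If a nonempty compact metric space $X$ has at most $k$ components, each contractible, then $L_k(X)$ is contractible.*

*Proof.* (i) Realize $X$ in a Euclidean space, and map each lottery to its moments of degree at most $2k-1$. Polynomials of this degree interpolate any function on $2k$ points, so the map is injective on $L_k(X)$. By compactness it is an embedding. Its image is a polynomial image of the product of $X^k$ with a $(k-1)$-simplex. The image is therefore a compact semialgebraic set of dimension at most $kd+k-1$, and such sets can be triangulated (Bochnak, Coste, and Roy, 1998, Sections 2.8 and 9.2).

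(ii) Contract each component to one of its points and carry the atoms along. This deforms $L_k(X)$ into the set of all lotteries on at most $k$ fixed points, which is a simplex contained in $L_k(X)$. ∎

We also use the approximation theorem of Mas-Colell (1974), as extended by McLennan (1991; 2018, Chapter 9): if a correspondence between compact polyhedra has a closed graph and nonempty contractible values, then every neighborhood of its graph contains the graph of a continuous function.

**Lemma 2.** *Let $A$ be contained in a compact polyhedron $X$ of dimension $d$, and let (2) hold for some $N\ge k(d+1)$. Put*

$$Y:=L_k(X),\qquad Y^*:=\bigcup_{q\in\Delta_N}L_k(A^*(q)).$$

*Then $Y^*$ is compact. If some belief does not split into $\Delta_N$, then for every open $G\subseteq Y$ containing $Y^*$ there are continuous maps $f:\Delta_N\to G$ and $h:Y\to\Delta_N$ such that $h\circ f$ has no fixed point.*

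*Proof.* The graph of $q\mapsto L_k(A^*(q))$ is

$$\Gamma=\Big\{(q,y)\in\Delta_N\times L_k(A)\ \Big|\ \int u(a,q)\,dy(a)=V(q)\Big\}.$$

It is compact, and so is its projection $Y^*$. For $y\in Y$, let $P(y):=\{q\mid(q,y)\in\Gamma\}$.

Suppose that $p$ does not split. Then $p\notin\operatorname{conv}P(y)$ for every $y$, since each atom of $y$ is optimal throughout $P(y)$. By separation, there is $b^y\in\mathbb R^{n+1}$ with $b^y\cdot p<0$ and $b^y\cdot q>0$ for all $q\in P(y)$. If $P(y)$ is empty, take $b^y=(-1,\ldots,-1)$. Because $\Gamma$ is compact, the same vector works for all lotteries near $y$. A partition of unity then gives a continuous $b:Y\to\mathbb R^{n+1}$ with

$$b(y)\cdot p<0\quad\forall y\in Y,\qquad b(y)\cdot q>0\quad\forall(q,y)\in\Gamma.\tag{3}$$

By the first inequality, the open sets $\{b_i<0\}$, $i=0,\ldots,n$, cover $Y$. Triangulate $Y$ so finely that the star of each vertex lies in one of them. Send each vertex to the point mass on a corresponding state $\theta_i$, and extend linearly to a map $h:Y\to\Delta$. By Lemma 1(i), each simplex has at most $N$ vertices, so $h(Y)\subseteq\Delta_N$. Every state $\theta_i$ in the support of $h(y)$ has $b_i(y)<0$. Hence

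$$b(y)\cdot h(y)<0\quad\forall y\in Y.\tag{4}$$

By (2) and Lemma 1(ii), the approximation theorem applies to $\Gamma$. With the second inequality in (3), it gives a continuous $f:\Delta_N\to G$ such that $b(f(q))\cdot q>0$ for all $q$. A fixed point $q=h(f(q))$ would contradict (4) at $y=f(q)$. ∎

*Proof of Proposition 1.* Suppose that some belief does not split, and apply Lemma 2 to a cube $X\supseteq A$. By Lemma 1(ii), $Y$ is contractible. Thus $h\circ f$ is a null-homotopic self-map of the compact polyhedron $\Delta_N$. Its Lefschetz number is $1$, so it has a fixed point, a contradiction. ∎

Proposition 1 is related to three earlier lines of work. The topological antecedent is the Borsuk–Ulam-type theorem of Simon, Spież, and Toruńczyk (1995), which places a point in the convex hull of boundary points that have a common image in a space of lower dimension. When optimal actions are unique, Proposition 1 can also be obtained from the ordinary Borsuk–Ulam theorem, by induction on the support.

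In persuasion, Kolotilin, Corrao, and Wolitzky (2023, Theorem 2) show that pooling two states at a time is without loss when a real action is characterized by its first-order condition. They note the bound $d+1$ for strictly concave payoffs on a convex subset of $\mathbb R^d$ (2022, footnote 13). With finitely many states, Proposition 1 dispenses with the first-order approach. By (1), under its hypothesis any finite signal can be refined to pool at most $k(d+1)$ states in each realization, while the receiver's original actions remain optimal.

Finally, $k(d+1)$ is the Helly number found by Amenta (1996), Kalai and Meshulam (2008), and Colin de Verdière, Ginot, and Goaoc (2014) for families whose intersections have at most $k$ topologically trivial pieces. Proposition 1 carries this number from intersections of sets to weighted sums of functions. To recover a statement of their type, take nonempty compact sets $C_i$ in a cube $A$, and let $u(a,\theta_i)=-\operatorname{dist}(a,C_i)$. Suppose that every intersection of at most $N=k(d+1)$ of the sets is nonempty and has at most $k$ components, each contractible. Then (2) holds and $V=0$ on $\Delta_N$. By (1), $V=0$ at the uniform belief, so all the sets have a common point.

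## 3. Equivalence between Small-Support Beliefs and All Beliefs

### 3.1. Euclidean Action Space

**Proposition 2.** *Let $A\subset\mathbb R^d$ have nonempty interior, and let $T\subseteq\Delta$.*

*(i) $T$ tests convexity if and only if $T\supseteq\Delta_{d+1}$.*

*(ii) $T$ tests the property $|A^*|\le k$ if and only if $T\supseteq\Delta_{k(d+1)}$.*

*The "if" parts do not need the interior. The "only if" parts remain true when payoffs are required to be smooth.*

*Proof.* Both properties are preserved by intersections. The "if" parts therefore follow from Proposition 1 and (1).

For the converse in (ii), fix $p^0\in\Delta_{k(d+1)}$. We construct a problem in which the property fails at $p^0$ and nowhere else.

Let $\mu(p)$ be the probability that $p$ assigns to states outside the support of $p^0$. The face $\{\mu=0\}$ has dimension at most $kd+k-1$. Hence there are affine maps $x_1,\ldots,x_k:\Delta\to\mathbb R^d$ and $t_2,\ldots,t_k:\Delta\to\mathbb R$ whose only common zero on this face is $p^0$. Put $s:=\sum_{j\ge2}t_j-\mu$. For $z$ in the closed unit ball $\mathbb B\subset\mathbb R^d$, define

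$$\begin{aligned}v_1(z,p)&:=x_1(p)\cdot z-s(p)\,(1-|z|^2),\\ v_j(z,p)&:=t_j(p)+x_j(p)\cdot z-|z|^2\qquad(j\ge2).\end{aligned}$$

For $j\ge2$, the function $v_j$ has a unique maximizer. Moreover, $\max v_j\ge t_j$, with equality only if $x_j=0$.

The function $v_1$ is strictly concave if $s<0$. If $s\ge0$ and $x_1\ne0$, its unique maximizer is $x_1/|x_1|$. So $v_1$ has several maximizers only if $s\ge0$ and $x_1=0$, and then $\max v_1=0$.

Choose disjoint closed balls $B_1,\ldots,B_k$ in the interior of $A$, together with:

- maps $z_j:A\to\mathbb B$ that restrict to homeomorphisms $B_j\to\mathbb B$;
- a partition of unity $(\chi_j)$ with $\chi_j=1$ on $B_j$;
- a function $\rho\ge0$ that vanishes exactly on $\bigcup_jB_j$.

All of these can be taken smooth. For $z_j$, rescale $B_j$ to $\mathbb B$ and compose with $w\mapsto2w/(1+|w|^2)$. Set

$$u(a,p):=\sum_j\chi_j(a)\,v_j(z_j(a),p)-\rho(a).\tag{5}$$

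This is affine in $p$, so it is the expected payoff of a decision problem. No action outside $\bigcup_jB_j$ is ever optimal.

Suppose that $|A^*(p)|>k$. Then $B_1$ contains several optimal actions, so $x_1=0$, $s\ge0$, and $V(p)=0$. Consequently $t_j\le\max v_j\le0$ for all $j\ge2$. Now $s\ge0$ forces $\mu=0$ and $t_j=0$ for all $j\ge2$. Then $\max v_j=t_j$, so $x_j=0$. Hence $p=p^0$. At $p^0$, the optimal set consists of $B_1$ and the centers of the other balls, so it is infinite. This proves (ii).

For (i), take $k=1$ and choose $a^0\in A\setminus B_1$. In (5), let $\chi_1$ instead take values in $[0,1]$, equal $1$ on $B_1$, and vanish at $a^0$. Let $\rho$ vanish exactly on $B_1\cup\{a^0\}$. For $p\ne p^0$, the function $v_1=x_1\cdot z+\mu(1-|z|^2)$ has a unique maximizer and a positive maximum, so $A^*(p)$ is a singleton. At $p^0$, the optimal set is $B_1\cup\{a^0\}$, which is not convex. ∎

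The problem constructed for (ii) also shows that Proposition 1 is sharp. All its optimal sets have at most $k$ components, each convex. Yet $p^0$ is the only belief with infinitely many optimal actions, so by (1) it has no nontrivial splitting.

### 3.2. Manifold Action Space

Now let $A$ be a closed (compact and boundaryless) connected smooth manifold of dimension $d$. For example, an action may be a location on a circle, a direction, or a rotation. Let $\nu_k(A)$ be the least $N$ such that $\Delta_N$ tests $|A^*|\le k$ for every finite $\Theta$.

**Proposition 3.** *If $A$ is a circle, or if $k=1$ and $A$ is homeomorphic to a sphere, then $\nu_k(A)=k(d+1)+1$. In every other case, $\nu_k(A)=k(d+1)$.*

The special role of the circle recalls the theorem of Mairhuber (1956) on uniqueness in Chebyshev approximation. The rest of this subsection proves Proposition 3. Write $N:=k(d+1)$, $m:=N-1$, and $Y:=L_k(A)$. Since $A$ can be triangulated, Lemmas 1 and 2 apply with $X=A$.

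*Step 1: $N\le\nu_k(A)\le N+1$.* Construction (5) works with the balls $B_j$ placed in a chart and the maps $z_j$ extended by Tietze's theorem. This gives the lower bound.

For the upper bound, suppose that $|A^*|\le k$ holds on $\Delta_{N+1}$ but fails at some belief. By (1), that belief does not split into $\Delta_{N+1}$. Lemma 2 gives a fixed-point-free self-map of $\Delta_{N+1}$ that factors through $Y$. The reduced homology of $\Delta_{N+1}$ vanishes outside degree $N$, and $\dim Y<N$. So the map has Lefschetz number $1$, a contradiction.

*Step 2: the exceptions.* Take $N+1$ states and an affine map $x:\Delta\to\mathbb R^N$ that vanishes only at the uniform belief. If $k=1$ and $A=S^d\subset\mathbb R^{d+1}$, let $u(a,p)=x(p)\cdot a$. If $A$ is the circle, so that $N=2k$, let

$$u(a,p)=\sum_{j=1}^k\big(x_{2j-1}(p)\cos ja+x_{2j}(p)\sin ja\big).$$

A nonconstant trigonometric polynomial of degree at most $k$ has at most $2k$ critical points, and hence at most $k$ maximizers. In both examples, $|A^*|\le k$ fails only at the uniform belief. Thus $\nu_k(A)=N+1$.

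*Step 3: there are no other exceptions.* Let $d\ge2$ and suppose that $\nu_k(A)=N+1$. Then some problem satisfies $|A^*|\le k$ on $\Delta_N$ and, by Step 1, violates it at a belief with exactly $N+1$ states in its support. Discard the other states. Now $\Delta_N$ is the boundary of $\Delta$, an $m$-sphere, and the violating belief does not split into it. The maps of Lemma 2 satisfy

$$\deg(h\circ f)=\pm1,\tag{6}$$

because a fixed-point-free self-map of a sphere is homotopic to the antipodal map.

If $k=1$, then $Y=A$ and $m=d$. By (6), $A$ is orientable and $f:S^d\to A$ has degree $\pm1$. Such a map is surjective on fundamental groups and on homology, so $A$ is a homotopy sphere. It is therefore homeomorphic to $S^d$, by the classification of surfaces and the generalized Poincaré conjecture (Smale, 1961; Freedman, 1982; Perelman, see Morgan and Tian, 2007).

Now let $k\ge2$. We derive a contradiction. From here on, $H^*$ denotes Čech cohomology with coefficients in $\mathbb Z/2$, and $H_c^*$ its compactly supported version (see Bredon, 1997). Put

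$$Y':=L_{k-1}(A),\qquad Y^\circ:=Y\setminus Y',\qquad r:=m-d-1.$$

By Lemma 1, $\dim Y'\le r\le m-3$. The lotteries in $Y^\circ$ have exactly $k$ atoms. They form a smooth $m$-manifold, which is dense in $Y$ and is connected because $d\ge2$. The exact sequence of $(Y,Y')$ gives

$$H^m(Y)\cong H_c^m(Y^\circ)\cong\mathbb Z/2.\tag{7}$$

We claim that $Y^*=Y$. Otherwise $Y^*$ misses a closed ball in $Y^\circ$, and Lemma 2 lets us choose $f$ avoiding that ball. The generator in (7) can be supported inside the ball. Then $f^*$ vanishes on $H^m(Y)$, contrary to (6).

Since $|A^*|\le k$ on $\Delta_N$, it follows that every set of $k$ actions equals $A^*(q)$ for some $q\in\Delta_N$. Extend $u$ linearly to lotteries, and consider the continuous map

$$Y\to\mathbb R^N,\qquad y\mapsto\big(u(y,\theta_i)-u(y,\theta_0)\big)_{i=1}^N.$$

This map is injective. Indeed, for $y\ne y'$, cancel their common part to write $y-y'=\lambda(z-z')$, where $\lambda>0$ and $z,z'\in Y$ have disjoint supports. Enlarge the support of $z$ to a set of $k$ actions that avoids the support of $z'$. At a belief with this optimal set, $z$ is strictly better than $z'$. Symmetrically, $z'$ is strictly better at another belief. So $u(y,\theta)-u(y',\theta)$ is not constant in $\theta$.

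Thus $Y$ embeds in $\mathbb R^{m+1}$. The next lemma rules this out. Its proof adapts, to a neighborhood of two colliding atoms, the cohomology-ring argument of Hopf (1940) that $\mathbb{RP}^d$ does not embed in $S^{d+1}$ for $d\ge2$.

**Lemma 3.** *If $d\ge2$ and $k\ge2$, then $Y=L_k(A)$ has no topological embedding in $S^{m+1}$.*

*Proof.* Suppose that $Y\subset S^{m+1}$. By (7) and Alexander duality, $S^{m+1}\setminus Y$ has two components. Let $D_+$ and $D_-$ be the complements of these components. They are compact, they cover the sphere, and they intersect in $Y$. Alexander duality also gives $H^m(D_\pm)=0$.

*A one-sided hypersurface.* Let $y_0$ be the uniform lottery on $k-1$ distinct actions. Surround these actions by disjoint charts $U_1,\ldots,U_{k-1}$, each identified with $\mathbb R^d$. Choose $\varepsilon>0$ with $(k-1)\varepsilon<\frac12\big(\frac1{k-1}-\varepsilon\big)$, and define the open set

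$$O:=\Big\{y\in Y\ \Big|\ y(U_j)>\tfrac1{k-1}-\varepsilon\ \ \forall j\Big\}.$$

Let $E$ consist of the lotteries in $O$ that have two atoms of equal mass in $U_1$. Each of these atoms has mass above $\frac12\big(\frac1{k-1}-\varepsilon\big)$, while every lottery in $O$ puts mass below $(k-1)\varepsilon$ outside $\bigcup_jU_j$. So neither atom can leave $U_1$ along a sequence that converges in $O$. Hence $E$ is a hypersurface in $O\cap Y^\circ$ and is closed in that set.

Given a lottery in the $r$-manifold $O\cap Y'$, replace its atom $c\in U_1$ by atoms at $c+v$ and $c-v$, each with half the mass. This gives a homeomorphism

$$(O\cap Y')\times(\mathbb R^d/\pm)\ \cong\ (O\cap Y')\cup E.\tag{8}$$

Fixing the first coordinate and $|v|>0$ gives a copy of $\mathbb{RP}^{d-1}$ in $E$. Moving from $v$ to $-v$ exchanges the two atoms, and so reverses the normal coordinate, which is the difference of their masses. The normal line bundle of $E$ is therefore nontrivial on this copy.

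*Decomposing its class.* Choose an open ball $\Omega\subset S^{m+1}$ around $y_0$ with $\Omega\cap Y\subseteq O$. Put

$$\Omega^\circ:=\Omega\setminus Y',\qquad C_\pm:=\Omega^\circ\cap D_\pm,\qquad W:=C_+\cap C_-=\Omega\cap Y^\circ.$$

Write $\int$ for evaluation on the mod 2 fundamental class of a manifold. Let $e\in H^1(W)$ be the class dual to $E\cap W$. Then $\int_We\,\beta=\int_{E\cap W}\beta$ for all $\beta\in H_c^{m-1}(W)$, and $e$ restricts on $E\cap W$ to the first Stiefel–Whitney class of the normal bundle.

In the exact sequence

$$H_c^{m-2}(\Omega\cap Y')\to H_c^{m-1}(\Omega^\circ)\to H_c^{m-1}(\Omega),$$

the first group vanishes because $\dim Y'\le m-3$. The last vanishes because $\Omega$ is an open $(m+1)$-ball. By Poincaré duality, $H^2(\Omega^\circ)=0$. The Mayer–Vietoris sequence of the closed cover $\{C_+,C_-\}$ of $\Omega^\circ$ then gives classes $\alpha_\pm\in H^1(C_\pm)$ with

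$$e=\alpha_++\alpha_-\quad\text{on }W.$$

*Two evaluations.* Choose an open $r$-ball $Q\subset O\cap Y'$ around $y_0$ and a number $R>0$ so small that (8) maps $Q\times(\{|v|<R\}/\pm)$ into $\Omega$. Extend the generator of $H_c^r(Q)$ by zero to $\Omega\cap Y'$, and let $\eta\in H_c^{r+1}(\Omega^\circ)$ be its coboundary. We use the same letter for restrictions of $\eta$ to closed subsets of $\Omega^\circ$.

The class $\alpha_\pm^d\eta$ lies in $H_c^m(C_\pm)$. Its extension by zero lies in $H^m(D_\pm)=0$. Restricting to $Y$ and using (7), we obtain $\int_W\alpha_\pm^d\eta=0$. Let

$$\sigma:=\sum_{i=0}^{d-1}\alpha_+^i\alpha_-^{d-1-i}\in H^{d-1}(W).$$

Since $\alpha_+^d+\alpha_-^d=e\sigma$ on $W$,

$$\int_{E\cap W}\sigma\eta=\int_We\sigma\eta=0.\tag{9}$$

We now compute the left side using (8). By naturality of the coboundary, $\eta|_{E\cap W}$ is the extension by zero of a class on $Q\times(0,R)\times\mathbb{RP}^{d-1}$. That class is the pullback of the generator of $H_c^{r+1}(Q\times(0,R))$. Hence

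$$\int_{E\cap W}\sigma\eta=\int_{\mathbb{RP}^{d-1}}\sigma.$$

On this projective space, $e$ is the generator $w$ of $H^1(\mathbb{RP}^{d-1})=\mathbb Z/2$, because the normal bundle is nontrivial. So one of $\alpha_\pm$ restricts to $w$ and the other to $0$. Then $\sigma$ restricts to $w^{d-1}$, whose integral is $1$. This contradicts (9). ∎

This completes the proof of Proposition 3.

## 4. Relation to Quasi-Concavity

Let $A\subset\mathbb R$ be a finite set or a compact interval. As in Chen (2026), call $\{A,u\}$ *quasi-concave (QCC)* if $u(\cdot,p)$ is quasi-concave for every belief $p$.

Reductions to pairs are known for sign-change conditions. Quah and Strulovici (2012) give one for the aggregation of single crossing, and Barczy and Páles (2022, Corollary 2.11) give one for weighted estimating equations. Applied to marginal payoffs, those conditions constrain the whole payoff curve. The following test uses only its maximizers.

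**Proposition 4.** *Suppose that the actions that are uniquely optimal at some belief are dense in $A$. Then $\{A,u\}$ is QCC if and only if $A^*(q)$ is convex relative to $A$ for every $q\in\Delta_2$.*

For finite $A$, the density assumption is the one in Chen (2026, Proposition 1). The improvement is that $\Delta_2$ replaces $\Delta$.

*Proof.* Necessity is immediate. For sufficiency, if $A$ is finite, extend $u$ to $\operatorname{conv}A$ by linear interpolation. In either case, the optimal sets in $\operatorname{conv}A$ are intervals at beliefs in $\Delta_2$. By Proposition 2(i), they are intervals at all beliefs.

Suppose that $a<b<c$ in $A$ and $u(b,p)<\min\{u(a,p),u(c,p)\}$. By symmetry, assume that some optimal action at $p$ exceeds $b$. By density and continuity, we may also assume that $a$ is uniquely optimal at some belief $q$. The optimal-action correspondence is upper hemicontinuous with connected values, so its image over the segment $[q,p]$ is connected. Hence $b$ is optimal somewhere on the segment. But $a$ is strictly better than $b$ at both ends, and therefore along the whole segment, a contradiction. ∎

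Under the hypothesis of Proposition 4, and with differentiable payoffs in the interval case, Chen (2026, Proposition 3) now applies. Convexity at two-state beliefs thus yields the local single-crossing property for some ordering of the states.

The density assumption cannot be replaced by the requirement in Chen (2026, Proposition 2) that each endpoint of the interval be optimal at some belief. Take two states, let $u(\cdot,\theta_0)=0$, and let $u(\cdot,\theta_1)$ be smooth, have a unique maximizer, and fail to be quasi-concave. Every optimal set is then a singleton or all of $A$, and both endpoints are optimal in state $\theta_0$, yet the problem is not QCC. That proposition therefore needs a further assumption when optimal actions are not unique.
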